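# A MULTIGRID METHOD OF LINEAR COMPLEXITY FOR NONSYMMETRIC OBSTACLE PROBLEMS WITH DIVERGENCE-FREE CONVECTION AT BOUNDED MESH PÉCLET NUMBER

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zeng (1993) proved that Mandel's two-grid method converges for nonsymmetric diagonally dominant obstacle problems if sufficiently many projected relaxation steps are taken. We show that no number of steps is sufficient for all such matrices, even with pairwise aggregation. We then keep the coarse problem and change the smoother. For positive definite M-matrices that are diagonally dominant by rows and columns, one new smoothing step gives global two-grid convergence, at a rate determined by local properties of the aggregates. For nearest-neighbour matrices of this class on a cubic grid of dimension at least two, with symmetrized couplings of comparable size, a multigrid cycle halves the error in $O(N)$ operations. The bound is independent of the gridlength, the obstacles and the convection field.

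## §1. The Multigrid Algorithm

Let $\mathcal Lu=-\varepsilon\Delta u+\mathbf v\cdot\nabla u+\sigma u$ in the unit cube of $R^d$, with Dirichlet data. Our model is the obstacle problem

$$\mathcal Lu\ge f,\qquad u\ge c,\qquad (u-c)(\mathcal Lu-f)=0. \tag{1.1}$$

In the discrete problem we allow any nonempty box $X=\{u\in R^N:\underline c\le u\le\overline c\}$, whose bounds may be infinite:

$$(\mathrm P)\qquad u^*\in X,\qquad (Au^*-b)^T(v-u^*)\ge0\quad\forall v\in X .$$

We assume throughout that

$$(\mathrm A)\qquad a_{ij}\le0\ (i\ne j),\qquad A\mathbf 1\ge0,\qquad A^T\mathbf 1\ge0,\qquad x^TAx>0\ (x\ne0).$$

Then (P) has exactly one solution. Put $w_{ij}=-(a_{ij}+a_{ji})/2$ for $i\neq j$, and $w_{ii}=0$. For the complexity bound we also need the following condition.

(G) *The nodes form the grid $\{1,\dots,n\}^d$, with $n,d\ge2$. For some $w_0>0$, we have $w_0\le w_{ij}\le\kappa w_0$ for nearest neighbours, and $w_{ij}=0$ otherwise.*

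For example, let $\mathbf v$ be continuous and divergence-free, let $\sigma\ge0$, and put $h=1/(n+1)$. Let $\phi_{ij}$ be the flux of $\mathbf v$ from cell $i$ to the neighbouring cell $j$. The central scheme with artificial viscosity is

$$a_{ij}=-\varepsilon_hh^{d-2}+\tfrac12\phi_{ij},\qquad a_{ii}=2d\varepsilon_hh^{d-2}+\sigma_ih^d,\qquad \varepsilon_h=\max\{\varepsilon,\tfrac12h\|\mathbf v\|_\infty\}. \tag{1.2}$$

It satisfies (A), and (G) with $\kappa=1$, for every $\varepsilon>0$. The flow may recirculate, and the global Péclet number $\|\mathbf v\|_\infty/\varepsilon_h$ may be as large as $2/h$. The upwind scheme satisfies (A), and (G) with $\kappa=1+h\|\mathbf v\|_\infty/(2\varepsilon)$.

For symmetric $A$, Mandel [2] proved convergence of a multigrid method for the obstacle problem. Rates for this and related methods are given in [3–6]. These proofs rest on the decrease of an energy, which a nonsymmetric problem lacks. Other multigrid algorithms for variational inequalities are found in [7, 8].

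Zeng [1] treated nonsymmetric diagonally dominant matrices. In that work the number $\nu$ of smoothing steps must be so large that the smoother alone outweighs any damage done by the coarse correction. Only for prolongation by injection is $\nu\ge1$ shown to suffice.

For linear systems of class (A), Notay [9] proved a two-grid bound with one damped Jacobi step. Randomized algorithms of nearly linear cost are known for nonsymmetric diagonally dominant linear systems [10] and for obstacle problems with symmetric graph Laplacians [11]. We know of no earlier multigrid bound for obstacle problems that is uniform in the convection.

We prove three results.

* The two-grid method of [1] can cycle for every $\nu$ and relaxation factor $0<\omega<2$ with $\nu\omega>1$. With $\nu=\omega=1$, it can cycle on a matrix for which the linear method converges (§2).
* With the smoother defined below and piecewise constant prolongation, one smoothing step suffices for every matrix of class (A) (§3).
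* Under (A) and (G), the error is reduced by a factor $\tau\le\frac12$ in $O(N\log(1/\tau))$ operations, with a constant depending only on $d$ and $\kappa$ (§4).

**The coarse problem.** Partition the nodes into aggregates $G$, and let $(Pz)_i=z_G$ for $i\in G$. Given $u\in X$, let $(\mathrm P_H)$ be problem (P) with the data

$$A_H=P^TAP,\qquad b_H=P^T(b-Au),\qquad X_H=\{z:u+Pz\in X\}.$$

For a lower obstacle this is the defect inequality of [1, 2]. The matrix $A_H$ satisfies (A), and $X_H$ is a box containing $0$.

If $z$ solves $(\mathrm P_H)$, write $\mathcal Cu=u+Pz$. Call $u\in X$ *balanced* if

$$(Au-b)^TPz\ge0\quad\text{whenever }u+Pz\in X. \tag{1.3}$$

Then $\mathcal Cu$ is the only balanced point of $u+\operatorname{range}P$. The solution $u^*$ is balanced.

**The smoother.** Except in §2, we take the graph with weights $w_{ij}$ to be connected, with at least two nodes, and each aggregate to be connected in it. Put

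$$w_i=\sum_jw_{ij},\qquad m_i=\tfrac12(A\mathbf 1+A^T\mathbf 1)_i,\qquad M=\operatorname{diag}(m_i),\qquad A_0=A-M,$$

$$|x|_G^2=\sum_{\{i,j\}\subset G}w_{ij}(x_i-x_j)^2,\qquad |x|^2=\sum_G|x|_G^2=x^TQx .$$

Thus $QP=0$. Split every vector as $x=Px^c+x^f$, where $x^c_G$ is the point of $[\min_Gx,\max_Gx]$ nearest to $0$.

Fix $\beta>0$. For $u\in X$ and an *anchor* $a\in R^N$, the smoothing step $\mathcal S(u,a)$ is as follows.

(1) Compute $f=A_0u-b$. Call $f$ *admissible* if, on each aggregate where $M$ vanishes,

$$\sum_{i\in G}f_i\ge0\ \text{ if }\overline c\equiv+\infty\text{ on }G,\qquad \sum_{i\in G}f_i\le0\ \text{ if }\underline c\equiv-\infty\text{ on }G .$$

On an aggregate where this fails, subtract from $f$ the multiple of $(w_i)_{i\in G}$ that makes the sum zero.

(2) Find a minimizer $v\in X$ of

$$\Phi(v)=f^Tv+\tfrac12v^TMv+\tfrac\beta2|v-a|^2. \tag{1.4}$$

(3) Return $\mathcal S(u,a)=u+(v-u)^f$.

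Step (2) consists of independent symmetric obstacle problems of Neumann type, one on each aggregate. The quadratic part is degenerate only along constants on aggregates where $M=0$. Admissibility therefore makes $\Phi$ bounded below on $X$, and a quadratic that is bounded below on a nonempty polyhedron attains its minimum.

**The cycle MGM.** On the coarsest level, solve the problem exactly. On any other level, starting from $u\in X$, perform the following $n_1$ times:

(1) Anchoring: $a=u$.

(2) Repeat $n_2$ times:

* Smoothing: $u\leftarrow\mathcal S(u,a)$.
* Correcting: $u\leftarrow u+P\tilde z$, where $\tilde z$ results from $n_3$ cycles of MGM for $(\mathrm P_H)$, started at $0$.

Several ingredients have precedents. The splitting $x=Px^c+x^f$ is a piecewise constant form of Tai's nonlinear interpolation [4]. Using a coarse correction to make local Neumann problems solvable comes from balancing domain decomposition [12]. The anchor produces a proximal point iteration [13]. Adding a large symmetric Laplacian to a directed one resembles the partial symmetrization of [14].

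## §2. The Failure of PJOR and PSOR

In this section $X=\{u\ge0\}$, and TWG denotes the two-grid method of [1]. Between two applications of $\mathcal C$, it makes $\nu$ steps of projected Jacobi (PJOR) or projected successive (PSOR) relaxation with factor $\omega$.

**Theorem 2.1.** *Let $0<\omega<2$ and $\nu\omega>1$. There is a problem satisfying* (A), *strictly diagonally dominant by rows and columns, with aggregates of two nodes, on which* TWG *has an orbit of period two. This holds for both* PJOR *and* PSOR, *and $\omega$ is in the range allowed in* [1].

*Proof.* Let $Z$ be the $n\times n$ matrix with ones on the superdiagonal and zeros elsewhere. For $0\le\theta\le1$ put

$$A_1=I-\theta Z,\qquad A=\begin{pmatrix}A_1&0\\0&A_1^T\end{pmatrix},\qquad P=\begin{pmatrix}I\\I\end{pmatrix},\qquad J=\begin{pmatrix}I\\-I\end{pmatrix}.$$

If the second block is numbered backwards, $A$ is upper triangular. Hence PSOR in this ordering equals PJOR. The Jacobi matrix is nonnegative and nilpotent, so the range in [1] is $0<\omega<2$.

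First ignore the obstacle. After a coarse correction the error satisfies $P^TAe=0$, so $e=A^{-1}Jy$ for some $y$. A coarse correction does not change $J^Te$. Therefore one cycle replaces $y$ by $y'$, where

$$K_0y'=(K_0-K_1)y,\qquad K_0=A_1^{-1}+A_1^{-T},\qquad K_1=Y+Y^T,\qquad Y=\omega\sum_{j<\nu}(I-\omega A_1)^j .$$

Here $K_0$ is positive definite. Let $\lambda(\theta)$ be the largest eigenvalue of the symmetric pencil $(K_1,K_0)$. It is continuous, and $\lambda(0)=1-(1-\omega)^\nu<2$.

For $\theta=1$ we have $K_0=I+\mathbf 1\mathbf 1^T$. Also $Y$ is a polynomial in $Z$, independent of $n$, whose coefficients sum to $\nu\omega$. Take $n$ even, and let $y$ equal $1$ on the first half of the indices and $-1$ on the second. Since $y^TZ^ky=n-3k$ for $k\le n/2$,

$$y^TK_0y=n,\qquad y^TK_1y=2\nu\omega n+O(1).$$

So $\lambda(1)>2$ for large $n$, and $\lambda(\theta)=2$ for some $\theta\in(0,1)$. The corresponding eigenvector gives $y'=-y$.

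Finally take $b=tA\mathbf 1$, with $t$ so large that all iterates on this orbit, including intermediate ones, are positive. The obstacle then never acts. ∎

A related effect of repeated smoothing occurs in aggregation methods for Markov chains [15]. In the next example the obstacle itself causes the failure.

**Theorem 2.2.** *There is a problem with $12$ unknowns satisfying* (A), *strictly diagonally dominant by rows and columns, with aggregates of two nodes, on which* TWG *with* PJOR *and $\nu=\omega=1$ has an orbit of period three. Without the obstacle, the same method converges.*

*Proof.* Write $u=(u_1,u_2,u_3,u_4)$ with $u_k\in R^3$, and let $\Gamma(y_1,y_2,y_3)=(y_3,y_1,y_2)$. Let $D$ be diagonal, equal to $1$ on the second block and $51$ on the others. Define $A$ and $b$ by $Au-b=D(u-x)$, where $x$ is the affine function of $u$ in the table. Constants are added componentwise. The last two columns give a particular $u$ and its image.

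| $k$ | formula for $x_k$ | $u_k$ | $x_k$ |
|---|---|---|---|
| 1 | $\frac{24}{25}u_4-24$ | $(306,306,2)$ | $(312,120,0)$ |
| 2 | $\frac{14}{39}\Gamma u_2+6$ | $(312,0,0)$ | $(6,118,6)$ |
| 3 | $\frac{75}{76}(u_1-2)$ | $(125,275,200)$ | $(300,300,0)$ |
| 4 | $\frac23\Gamma u_3+\frac{125}3$ | $(350,150,25)$ | $(175,125,225)$ |

Each row and column of $A$ has one nonzero off-diagonal entry, which is negative and smaller in modulus than the diagonal entry. Pair the corresponding components of blocks 1 and 2, and those of blocks 3 and 4.

The residual sums over the aggregates are

$$51(u_1-x_1)+(u_2-x_2)=(0,9368,96),\qquad 51(u_3-x_3+u_4-x_4)=0 .$$

Positive sums occur only where $u_2=0$, so $u$ is balanced. The problem is invariant under $\Gamma$ acting on all blocks, so $\Gamma^{-1}u$ is balanced too.

Since $x\ge0$, PJOR maps $u$ to $x$. Moreover,

$$u_1-\Gamma x_1=u_2-\Gamma x_2=(306,-6,-118),$$
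$$u_3-\Gamma x_3=u_4-\Gamma x_4=(125,-25,-100).$$

Thus $\Gamma^{-1}u-x\in\operatorname{range}P$, which gives $\mathcal Cx=\Gamma^{-1}u$. The orbit has period three.

For the linear method, $B=I-D^{-1}A$ satisfies $\|B\|_D\le\theta=75/76$. Let $|e|_D=\min_z\|e-Pz\|_D$. If $P^TAe=0$, then $e-Be$ is $D$-orthogonal to $\operatorname{range}P$, and

$$|Be|_D^2=|e|_D^2-\|e\|_D^2+\|Be\|_D^2\le\theta^2|e|_D^2 .$$

The coarse correction preserves $|\cdot|_D$, which is a norm on $\{e:P^TAe=0\}$. Convergence follows. ∎

We do not decide the remaining case, $\omega<1$ with $\nu\omega\le1$.

## §3. The Convergence of the Two-Grid Method

We use the norms

$$\|x\|^2=x^TAx=\sum_{\{i,j\}}w_{ij}(x_i-x_j)^2+\sum_im_ix_i^2,$$

$$\|x\|_*^2=\sum_{\{i,j\}}w_{ij}(x_i-x_j)^2+\sum_i\min\{m_i,w_i\}x_i^2,$$

together with $\|x\|_w^2=\sum w_ix_i^2$ and its dual $\|\cdot\|_{1/w}$. Clearly $|x|\le\|x\|_*\le\|x\|$. For (1.2) with $\sigma=0$, the last two are the same multiple of the discrete $H_0^1$ norm.

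For an aggregate $G$, let $R_G$ be the least nonnegative number such that $(x_i-x_j)^2\le R_G|x|_G^2$ for all $x$ and all $i,j\in G$. Put

$$V_G=\sum_{\{i,j\}\subset G}w_{ij},\qquad W_G=\sum_{i\in G,\ j\notin G}w_{ij},\qquad \mu_G=\sum_{i\in G}m_i .$$

Let $1\le\Theta\le\Lambda$ be numbers such that, for all $G$,

$$R_G\sum_{i\in G}w_i\le\Lambda,\qquad R_GW_G+\sqrt{R_GV_G}\le\Theta. \tag{3.1}$$

The first inequality implies the second with $\Theta=\Lambda$, because $\sum_Gw_i=2V_G+W_G$ and $R_GV_G\ge1$ unless $G$ is a single node. For a pair $\{i,j\}$, the first inequality reads $(w_i+w_j)/w_{ij}\le\Lambda$. Neither constant involves the skew part of $A$.

**Lemma 3.1.** *For $i\in G$, both $x_i^f$ and $x_G^c$ lie between $0$ and $x_i$. Moreover,*

$$(x_i^f)^2\le R_G|x|_G^2,\qquad \|x^f\|_w^2\le\Lambda|x|^2,\qquad \|x^f\|_*^2\le3\Lambda|x|^2. \tag{3.2}$$

*In particular, if $u$ and $u+x$ belong to $X$, so do $u+x^f$ and $u+Px^c$.*

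*Proof.* The first assertion and the bound $|x_i^f|\le\max_Gx-\min_Gx$ follow from the definition of $x^c$. Now use (3.1) and $\|y\|_*^2\le3\|y\|_w^2$. ∎

Thus all iterates of the algorithms are feasible. The next lemma controls the convection. In general $y^TA_0x$ has no uniform bound in terms of $\|x\|\,\|y\|$, so it matters that we only ever need this form when one argument is a fine part.

**Lemma 3.2.** *The following hold for $A_0$, and also with $A_0^T$ in its place:*

$$\|A_0x\|_{1/w}\le3\|x\|_*, \tag{3.3}$$

$$|(y^f)^TA_0x^f|\le3\Theta\,|x|\,|y|, \tag{3.4}$$

$$|(y^f)^TA_0Pz|\le3\sqrt\Theta\,\|Pz\|\,|y|. \tag{3.5}$$

*Proof.* Since $A^T$ satisfies (A) with the same $w_{ij}$ and $m_i$, it suffices to treat $A_0$. Put

$$s_{ij}=\tfrac12(a_{ij}-a_{ji}),\qquad g_i=\sum_js_{ij}=\tfrac12(A\mathbf 1-A^T\mathbf 1)_i .$$

By (A), $|s_{ij}|\le w_{ij}$ and $|g_i|\le\min\{m_i,w_i\}$. We have

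$$y^TA_0x=\sum_{i,j}(w_{ij}-s_{ij})\,y_i(x_i-x_j)+\sum_ig_ix_iy_i. \tag{3.6}$$

Write $\ell(x)^2=\sum_{\{i,j\}}w_{ij}(x_i-x_j)^2$. The two sums in (3.6) are bounded in modulus by $\sqrt8\,\ell(x)\|y\|_w$ and $(\sum\min\{m_i,w_i\}x_i^2)^{1/2}\|y\|_w$. The Cauchy–Schwarz inequality gives (3.3).

For (3.4), write $x,y$ for $x^f,y^f$. The edge $\{i,j\}$ contributes to $y^TA_0x$ the amount

$$w_{ij}(x_i-x_j)(y_i-y_j)+s_{ij}(y_ix_j-y_jx_i).$$

Inside $G$ use $y_ix_j-y_jx_i=x_i(y_i-y_j)-y_i(x_i-x_j)$. By (3.2), each of the three resulting sums is at most $\sqrt{R_GV_G}\,|x|_G|y|_G$ in modulus.

An edge between two aggregates contributes at most $3w_{ij}(x_i^2+x_j^2)^{1/2}(y_i^2+y_j^2)^{1/2}$. Together, such edges give at most

$$3\Big(\sum_GR_GW_G|x|_G^2\Big)^{1/2}\Big(\sum_GR_GW_G|y|_G^2\Big)^{1/2}.$$

Adding the two kinds of edges and applying the Cauchy–Schwarz inequality proves (3.4).

For (3.5), apply (3.6) to $Pz$ and $y^f$. The first sum involves only edges between aggregates, so it is at most $\sqrt{8\Theta}\,\ell(Pz)|y|$ in modulus. The second equals $\sum_Gz_Gt_G$, where

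$$t_G=\sum_{i\in G}g_iy_i^f=\sum_{\{i,j\}\subset G}s_{ij}(y_i-y_j)+\sum_{i\in G,\ j\notin G}s_{ij}y_i^f .$$

The two expressions give, respectively,

$$|t_G|\le\mu_G\sqrt{R_G}\,|y|_G,\qquad |t_G|\le(\sqrt{V_G}+W_G\sqrt{R_G})\,|y|_G .$$

Multiplying them yields $t_G^2\le\mu_G\Theta|y|_G^2$. Since $\|Pz\|^2=\ell(Pz)^2+\sum\mu_Gz_G^2$, (3.5) follows. ∎

**Lemma 3.3.** *Let $u,u'$ be balanced and $x=u-u'$. Then*

$$\|x\|_*\le5\sqrt\Lambda\,|x|,\qquad |(y^f)^TA_0x|\le12\Theta\,|x|\,|y|\quad\forall y. \tag{3.7}$$

*Proof.* By Lemma 3.1, $u-Px^c$ and $u'+Px^c$ are feasible. Applying (1.3) at $u$ and at $u'$ gives $(Px^c)^TAx\le0$. Also $(Px^c)^TMx^f\ge0$. Hence, by (3.5),

$$\|Px^c\|^2\le-(Px^c)^TA_0x^f\le3\sqrt\Theta\,\|Px^c\|\,|x| .$$

So $\|Px^c\|\le3\sqrt\Theta|x|$. Combining this with (3.2) gives the first claim. Combining it with (3.4) and (3.5) gives the second. ∎

**Theorem 3.1.** *Assume* (A) *and* (3.1), *and take $\beta=9\Lambda$. Let $u^0$ be balanced, for instance the coarse correction of any feasible vector, and let $u^{j+1}=\mathcal C\,\mathcal S(u^j,u^j)$. Then, for every $b$ and every box $X$,*

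$$|u^{j+1}-u^*|^2\le\frac{9\Lambda}{9\Lambda+1}\,|u^j-u^*|^2,\qquad \|u^j-u^*\|_*\le5\sqrt\Lambda\,|u^j-u^*| .$$

*Proof.* The second estimate is (3.7). For the first, let $u=u^j$. Since $u$ is balanced, (1.3) shows that $f=A_0u-b$ is already admissible.

Let $v$ minimize (1.4) with $a=u$. Put $x=v-u$ and $u'=u+x^f$. By Lemma 3.1 and (1.3),

$$\Phi(v)-\Phi(u')=(Au-b)^TPx^c+(x^f)^TMPx^c+\tfrac12(Px^c)^TMPx^c\ge0 .$$

So $u'$ is also a minimizer.

Let $e=u-u^*$ and $e'=u'-u^*$. Test the optimality condition of $u'$ with $u^*$, test (P) with $u'$, and add. This gives

$$(e')^T(A_0e+Me'+\beta Qx^f)\le0 .$$

Substitute $A_0e=A_0e'-A_0x^f$ and use (3.2) and (3.3):

$$\|e'\|^2+\frac\beta2\big(|e'|^2-|e|^2+|x|^2\big)\le3\sqrt\Lambda\,\|e'\|\,|x|\le\frac12\|e'\|^2+\frac\beta2|x|^2 .$$

Since $|e'|\le\|e'\|$, we obtain $(\beta+1)|e'|^2\le\beta|e|^2$. The coarse correction leaves $|e'|$ unchanged. ∎

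**Remark.** Convergence does not require connectedness. For an arbitrary aggregation, take any symmetric $Q\succeq0$ that is block diagonal over the aggregates, has kernel $\operatorname{range}P$, and is scaled so that $|x|\le\|x\|$. Choose $\Lambda$ with $\|x^f\|_w^2\le\Lambda|x|^2$. The proof of the contraction is unchanged. Using (3.3) in the proof of Lemma 3.3 gives $\|Px^c\|\le3\sqrt\Lambda|x|$, so $u^j\to u^*$. This covers the examples of §2.

## §4. The Convergence of MGM

For cubic aggregates of side $H$, the constant $\Lambda$ is at least of order $H^d$, while the number of unknowns falls only by the factor $H^d$. Recursive use of Theorem 3.1 therefore does not give linear cost. Holding the anchor fixed for several steps replaces $\Lambda$ by the smaller constant $\Theta$, up to logarithms.

Take $\beta=24\Theta$. For an anchor $a$, let $p=p(a)$ solve (P) with $Au-b$ replaced by $Au-b+\beta Q(u-a)$.

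**Lemma 4.1.** *The vector $p$ is balanced, it minimizes* (1.4) *for $f=A_0p-b$, and*

$$|p-u^*|\le\frac\beta{\beta+1}\,|a-u^*|. \tag{4.1}$$

*Proof.* Balance follows from $P^TQ=0$. The inequality defining $p$ is the optimality condition for (1.4) with this $f$. Testing it with $u^*$, and (P) with $p$, gives

$$\|p-u^*\|^2+\beta|p-u^*|^2\le\beta|a-u^*|\,|p-u^*| ,$$

which implies (4.1). ∎

To allow for inexact coarse solutions, define for $u\in X$

$$\delta(u)=\|u-\mathcal Cu\|_*,\qquad E(u,p)=|u-p|+\sqrt\Lambda\,\delta(u).$$

**Lemma 4.2.** *Let $u'=\mathcal S(u,a)$. Suppose $u''\in X\cap(u'+\operatorname{range}P)$ satisfies $\delta(u'')\le\delta(u')/(44\Lambda)$. Then, with $p=p(a)$,*

$$E(u'',p)\le\tfrac34E(u,p).$$

*Proof.* Let $f$ and $v$ be the vectors computed in $\mathcal S(u,a)$, and put $x=v-p$. By Lemma 3.1, $v-x^f$ and $p+x^f$ are feasible. Use them in the optimality conditions for $v$ and $p$. Since $x^TMx^f\ge0$, we get

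$$\beta|x|^2\le(A_0p-b-f)^Tx^f. \tag{4.2}$$

Step (1) of the smoother is the projection, in the norm $\|\cdot\|_{1/w}$, onto the closed convex set of admissible vectors. The vector $\hat f=A_0\mathcal Cu-b$ is admissible because $\mathcal Cu$ is balanced. Hence (3.3) gives $\|f-\hat f\|_{1/w}\le3\delta(u)$.

Write $A_0p-b-f=A_0(p-\mathcal Cu)+(\hat f-f)$. By (4.2), (3.7) and (3.2),

$$\beta|x|\le12\Theta|u-p|+3\sqrt\Lambda\,\delta(u).$$

The vectors $v,u',u''$ differ by elements of $\operatorname{range}P$. Therefore

$$|u''-p|=|u'-p|\le\tfrac12|u-p|+\tfrac18\sqrt\Lambda\,\delta(u)\le\tfrac12E(u,p). \tag{4.3}$$

Next, $u'-u=(v-u)^f$. By (3.2) and (3.7),

$$\delta(u')\le\|u'-u\|_*+\delta(u)+\|\mathcal Cu-\mathcal Cu'\|_*\le\delta(u)+7\sqrt\Lambda\,|u'-u| .$$

From (4.3), $|u'-u|\le\frac32|u-p|+\frac18\sqrt\Lambda\,\delta(u)$. It follows that $\sqrt\Lambda\,\delta(u')\le11\Lambda E(u,p)$, and so $\sqrt\Lambda\,\delta(u'')\le\frac14E(u,p)$. Adding (4.3) completes the proof. ∎

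Let $\|\cdot\|_{*,H}$ denote the norm $\|\cdot\|_*$ formed from $A_H$.

**Lemma 4.3.** *Suppose that, for every aggregate,*

$$\sum_{i\in G}w_i\le\Lambda\min\{W_G,\ \min_{i\in G}w_i\}. \tag{4.4}$$

*Then $\Lambda^{-1}\|z\|_{*,H}^2\le\|Pz\|_*^2\le\Lambda\|z\|_{*,H}^2$.*

*Proof.* The edge terms of the two norms agree. At the coarse node $G$, the quantities corresponding to $m_i$ and $w_i$ are $\mu_G$ and $W_G$. It remains to combine (4.4) with

$$\min\{\mu_G,\min_Gw_i\}\le\sum_{i\in G}\min\{m_i,w_i\}\le\min\Big\{\mu_G,\sum_Gw_i\Big\}.\qquad∎$$

**Theorem 4.1.** *Assume* (A). *On every level but the coarsest, let the aggregates be connected and satisfy* (3.1) *and* (4.4) *with the same $\Theta$ and $\Lambda$. Choose $\beta=24\Theta$ and*

$$n_1=\lceil(2\beta+2)\ln(70\Lambda^{3/2})\rceil,\qquad n_2=\lceil\log_{4/3}(4\beta+4)\rceil,\qquad n_3=\lceil\log_2(44\Lambda^2)\rceil .$$

*Then, for every $b$, every box $X$ and every $u^0\in X$, one cycle of* MGM *gives $u^1\in X$ with*

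$$\|u^1-u^*\|_*\le\tfrac12\|u^0-u^*\|_*. \tag{4.5}$$

*The cycle makes $\gamma=n_1n_2n_3=O(\Theta\log^3(2\Lambda))$ calls to the next level.*

*Proof.* We use induction from the coarsest level, where the solution is exact. Let $z$ solve a coarse problem, and let $\tilde z$ be its computed approximation. The induction hypothesis and Lemma 4.3 give

$$\|P(\tilde z-z)\|_*\le\Lambda2^{-n_3}\|Pz\|_*\le\frac{\|Pz\|_*}{44\Lambda}.$$

So Lemma 4.2 applies to every smoothing step and the correction that follows it.

Consider one pass with anchor $a$, ending at $u$, and let $p=p(a)$. By (4.1), $E(a,p)\le2E(a,u^*)$. Hence

$$E(u,u^*)\le|p-u^*|+E(u,p)\le\Big(\frac\beta{\beta+1}+2\big(\tfrac34\big)^{n_2}\Big)E(a,u^*)\le\Big(1-\frac1{2\beta+2}\Big)E(a,u^*).$$

After $n_1$ passes,

$$E(u^1,u^*)\le\frac{E(u^0,u^*)}{70\Lambda^{3/2}}. \tag{4.6}$$

For any $u\in X$, Lemma 3.3 gives $\|\mathcal Cu-u^*\|_*\le5\sqrt\Lambda|u-u^*|$. By the triangle inequality,

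$$\|u-u^*\|_*\le5\sqrt\Lambda\,E(u,u^*),\qquad E(u,u^*)\le7\Lambda\|u-u^*\|_* .$$

These two bounds and (4.6) prove (4.5). ∎

**Theorem 4.2.** *For every $d\ge2$ and $\kappa\ge1$ there is a constant $C(d,\kappa)$ with the following property. Under* (A) *and* (G), *the aggregates and parameters of* MGM *can be chosen from $n,d,\kappa$ alone so that* (4.5) *holds for every $b$, every box $X$ and every feasible starting vector. The setup and each cycle take at most $C(d,\kappa)N$ arithmetic operations and comparisons, where $N=n^d$.*

*Proof.* Fix an integer $H\ge2$. While a level has at least $2H$ points in each direction, divide each direction into intervals of $H$ points, joining any remainder to the last interval. The aggregates are the products of these intervals. Their sides lie in $[H,2H)$.

After $l$ coarsenings, a node represents a box of fine nodes with sides in $[H^l,2H^l)$. A coarse weight is the sum of the fine weights across a face. Hence the weights on each level lie within a factor $\kappa'=2^{d-1}\kappa$ of one another.

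Conditions (3.1) and (4.4) are invariant under scaling, so we may take the weights of a level to lie in $[1,\kappa']$. Then

$$V_G\le d\kappa'(2H)^d,\qquad 1\le W_G\le2d\kappa'(2H)^{d-1},\qquad 1\le w_i\le2d\kappa'.$$

To bound $R_G$, decrease the weights to $1$, and let $H_1,\dots,H_d$ be the sides of $G$. The Laplacian of $G$ has orthonormal cosine eigenvectors $\varphi_k$, indexed by $0\le k_j<H_j$. They and their eigenvalues satisfy

$$\|\varphi_k\|_\infty^2\le(2/H)^d,\qquad \lambda_k=\sum_j4\sin^2\frac{\pi k_j}{2H_j}\ge\frac{\|k\|_2^2}{H^2}.$$

Expanding in this basis and using $d\ge2$ gives

$$R_G\le\sum_{k\ne0}\frac{4\|\varphi_k\|_\infty^2}{\lambda_k}\le2^{d+2}H^{2-d}\sum_{k\ne0}\|k\|_2^{-2}\le C_d\log H .$$

Since $d/2\le d-1$, Theorem 4.1 applies with

$$\Theta=C_1H^{d-1}\log H,\qquad \Lambda=C_1H^d\log H,\qquad \gamma\le C_2H^{d-1}\log^4H,$$

where $C_1,C_2$ depend only on $d$ and $\kappa$. Now fix $H=H(d,\kappa)$ so large that $\gamma\le H^d/2$.

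Each local problem in (1.4), and the coarsest problem, has fewer than $(2H)^d$ unknowns. It can be solved exactly in a bounded number of operations, for instance by enumerating the active bounds. So one visit to a level costs a bounded multiple of its number of nodes, apart from recursive calls.

The level reached after $l$ coarsenings has at most $NH^{-dl}$ nodes and is visited $\gamma^l$ times. The cost of a cycle is therefore a bounded multiple of

$$N\sum_l(\gamma/H^d)^l\le2N .$$

The coarse matrices are formed once, in $O(N)$ operations. ∎

**Corollary 4.1.** *Let $d\ge2$, $\varepsilon>0$ and $\sigma\ge0$, and let $\mathbf v$ be continuous and divergence-free. For the scheme* (1.2), *with any one-sided or two-sided obstacles,* MGM *reduces the error of any feasible vector in $\|\cdot\|_*$ by a factor $\tau\le\frac12$ in at most $C_dN\log(1/\tau)$ operations. The constant depends only on $d$.*

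Infinite bounds give linear systems, and equal bounds at chosen nodes give Dirichlet conditions on arbitrary subsets of the grid. Both are included.

The value of $H$ and the constants obtained here are large, and we make no claim about practical efficiency. For the pure upwind scheme with $\varepsilon\ll h\|\mathbf v\|_\infty$, the ratio $\kappa$ may be unbounded. Theorems 3.1 and 4.1 still apply to aggregates satisfying their hypotheses, but we have not proved linear cost in that case.
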